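# Dead-beat model predictive control near the minimum time for linear systems with compact convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dead-beat model predictive control (MPC) scheme is given for controllable linear systems with any number of independent inputs and closed convex constraints containing the origin in their interior. It solves one strictly convex program per step and has no terminal constraint. Suppose that the state set is bounded, or that the input set is bounded and the plant has one input or an invertible state matrix. Then a quadratic cost with fixed geometric weights steers every null-controllable state $x$ to the origin within $T^*(x)+\nu$ steps, for any horizon $N\ge\max\{T^*(x),\nu\}$. Here $T^*$ is the constrained minimum time and $\nu$ is the controllability index. The feedback is continuous in the interior of the null-controllable set. For every $\nu$ there is a constrained plant on which no such continuous feedback guarantees $T^*+\nu-1$. For single-input plants with positive real poles and only an input bound, an added $\ell_1$ term gives exactly the minimum time, with weights independent of the state and the horizon.

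**Keywords:** Model predictive control; dead-beat control; minimum-time control; constrained control

## 1. Introduction

A dead-beat controller brings the state exactly to zero in finitely many steps. Without constraints, a linear gain does this within $\nu$ steps, where $\nu$ is the controllability index [1, 2].

Under constraints the benchmark is the minimum time $T^*(x)$. Minimum-time feedback can be built from controllable sets [3, 4] or by optimizing over the horizon [5, 6]. Convex programs with nonsmooth costs have also been used. Bako et al. [7] minimize a weighted sum of state norms, under conditions on the weights that depend on the initial state. Verschueren et al. [8] use $\ell_1$ costs whose weights grow exponentially at a sufficiently large rate.

Zhu [9] obtained dead-beat behavior from a quadratic cost. For a single-input plant of order $n$, that scheme uses horizon $n$, a terminal cost and a terminal set. Its main theorem asserts recursive feasibility, asymptotic stability and convergence in an unspecified finite time. Later work treats multi-input and some nonlinear plants [10] and enlarges the feasible region through longer horizons [11]. (The full texts of [10, 11] were not available for comparison.) To our knowledge, no bound in terms of $T^*$ is known for these quadratic schemes. Section 5.2 shows that time-invariant quadratic weights can lose a fixed fraction of $T^*$.

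The main contributions of this paper are the following.

1. The conclusions of [9] are obtained for multi-input plants, on regions that exhaust the null-controllable set. Under a boundedness condition (Assumption 1), one quadratic weighting gives settling time at most $T^*(x)+\nu$ on all these regions, by a feedback that is continuous in the interior of that set (Theorem 2).
2. In the worst case over plants and convex constraints, no continuous feedback, predictive or otherwise, improves the constant $\nu$ (Theorem 3).
3. An added $\ell_1$ term gives exactly $T^*$ in three specified situations. In two of them the weights are explicit and independent of the horizon (Theorem 4).

Several ingredients are borrowed. Optimizing the deviation from a linear gain is standard [12]. Increasing weights appear in [7, 8, 13]. The removal of terminal constraints on sublevel sets of the cost follows [14], and the agreement of finite and infinite horizons follows [15]. The new results are the uniform comparison with $T^*$, its sharpness, and the horizon-independent conditions for exactness.

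## 2. Problem formulation

The plant is
$$x(k+1)=Ax(k)+Bu(k),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}$$
with $(A,B)$ controllable and $\operatorname{rank}B=m$. Its controllability indices are $\nu_1,\dots,\nu_m$, and $\nu=\max_j\nu_j$. For $m=1$, $\nu=n$. The constraints are
$$x\in\mathcal X,\qquad u\in\mathcal U, \tag{2}$$
where both sets are closed and convex and have the origin as an interior point. These hypotheses hold throughout.

A trajectory is *admissible* if it satisfies (2) at all times $t\ge0$. It *settles by $T$* if $x(t)=0$ for all $t\ge T$. Let $\mathcal C_T$ be the convex set of initial states of admissible trajectories that settle by $T$, and put
$$\mathcal C=\bigcup_{T\ge0}\mathcal C_T,\qquad T^*(x)=\min\{T:x\in\mathcal C_T\}.$$
No controller can be dead-beat outside $\mathcal C$ or settle before $T^*$. The objective is an MPC law whose settling time exceeds $T^*$ by at most a constant.

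The comparison with $T^*$ uses the following condition.

**Assumption 1.** At least one of the following holds: (a) $\mathcal X$ is bounded; (b) $\mathcal U$ is bounded and $A$ is invertible; (c) $\mathcal U$ is bounded and $m=1$.

## 3. Unconstrained dead-beat MPC

By Brunovský's theorem [2], there are matrices $C$ and $K_{db}$ and invertible matrices $S$ and $G$ such that $y=Cx\in\mathbb R^m$ satisfies, along every trajectory,
$$
\begin{aligned}
Sx(t)&=\big(y_j(t+i)\big)_{1\le j\le m,\ 0\le i<\nu_j},\\
v(t):=G\big(u(t)+K_{db}x(t)\big)&=\big(y_j(t+\nu_j)\big)_{1\le j\le m}.
\end{aligned}\tag{3}
$$
This is a linear bijection between trajectories and arbitrary sequences $y$, and we identify the two. The entries $y_j(t)$ with $t<\nu_j$ are fixed by $x(0)$. The others are called *free*. A trajectory settles by $T$ exactly when $y(t)=0$ for all $t\ge T$.

For $m=1$ we scale $C$ so that $G=1$. Then
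$$u(t)=\sum_{l=0}^n a_l\,y(t+l),\qquad \chi(z):=\det(zI-A)=\sum_{l=0}^n a_lz^l. \tag{4}$$

Fix $\theta>1$ and $\gamma\ge0$, and let $\phi(s)=s^2+\gamma|s|$. Write $(i|k)$ for the $i$-step prediction made at time $k$, and $U(k)$ for the vector of the $N$ predicted inputs. The cost is
$$J_N=\sum_{i=0}^{N-1}\sum_{j=1}^m\theta^{\,i+\nu_j}\phi\big(v_j(i|k)\big). \tag{5}$$
The map from $U(k)$ to the predicted values of $v$ is an affine bijection. Hence $J_N$ is strictly convex and coercive in $U(k)$, and it is quadratic when $\gamma=0$. The first optimal input is applied:
$$u(k)=u^*(0|k). \tag{6}$$

Without constraints, this recovers the classical controller.

**Theorem 1.** *Without constraints, (5)–(6) give $u=-K_{db}x$, and the closed loop settles by $\nu$.*

**Proof.** The cost is nonnegative and vanishes only when all $v(i|k)$ are zero. Thus $v\equiv0$ in closed loop, and $y_j(t)=0$ for $t\ge\nu_j$. ∎

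**Remark 1.** For $m=1$, $N=n$ and $\gamma=0$, (5) equals $x^\top(n|k)Px(n|k)$ with $P=S^\top\operatorname{diag}(\theta^n,\dots,\theta^{2n-1})S$. So (5) extends the terminal-only cost of [9], with a particular weight, to other horizons and several inputs.

## 4. Constrained dead-beat MPC

### 4.1. Settling within $\nu$ steps of the minimum time

Take $N\ge\nu$. The optimization is
$$
\begin{aligned}
&U^*(k)=\arg\min_{U(k)}J_N\\
\text{s.t. }\ &x(0|k)=x(k),\quad x(i+1|k)=Ax(i|k)+Bu(i|k),\\
&x(i|k)\in\mathcal X,\quad u(i|k)\in\mathcal U,\qquad i=0,\dots,N-1.
\end{aligned}\tag{7}
$$
It has a unique solution whenever it is feasible. Let $V_N(x)$ be its optimal value, with $V_N(x)=\infty$ if it is infeasible. Choose $r>0$ such that
$$\|Sx\|_\infty\le r,\quad \|G(u+K_{db}x)\|_\infty\le r\quad\Longrightarrow\quad (x,u)\in\mathcal X\times\mathcal U, \tag{8}$$
and define
$$\mathcal D_N=\{x:V_N(x)\le\phi(r)\theta^N\}.$$
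Membership in $\mathcal D_N$ is checked by solving (7) once.

The infinite-horizon counterpart of (5) is
$$J(y)=\sum_{j=1}^m\sum_{t\ge\nu_j}\theta^t\phi\big(y_j(t)\big). \tag{9}$$
Let $b_i$ be the supremum of $|y_j(t)|$ over all $j$, all $t\ge\nu_j$ and all admissible trajectories that settle by $t+i$. Then $0=b_0\le b_1\le\cdots$. Put
$$\sigma=m\sum_{i\ge1}\theta^{-i}\phi(b_i). \tag{10}$$
Substituting $t=T-i$ in (9) gives
$$J(y)\le\sigma\theta^T\quad\text{for every admissible $y$ that settles by $T$.} \tag{11}$$

**Lemma 1.** *Under Assumption 1 there are $\beta>0$ and $\rho\ge1$ with $b_i\le\beta\rho^{i-1}$ for all $i\ge1$. Hence $\sigma<\infty$ for $\theta>\rho^2$, and $\sigma=O(1/\theta)$ as $\theta\to\infty$ with $\gamma$ fixed.*

**Proof.** In case (a), $y=Cx$ is bounded, so $\rho=1$ works. In case (b), $x(t+i)=0$ gives $x(t)=-\sum_{l=0}^{i-1}A^{-1-l}Bu(t+l)$, which grows at most exponentially in $i$.

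In case (c), let $p$ be the least index with $a_p\ne0$. For $t\ge n$, (4) gives
$$a_py(t)=u(t-p)-\sum_{l>p}a_l\,y(t+l-p).$$
Hence $b_i\le c(1+b_{i-1})$ for a constant $c$, and the bound follows by induction. ∎

When $\sigma<\infty$, let $d$ be the least nonnegative integer with $\sigma\le\phi(r)\theta^d$. It depends on neither the state nor the horizon.

**Theorem 2.** *Consider (1)–(2) under the MPC (6)–(7). The sets $\mathcal D_N$, $N\ge\nu$, increase with $N$ and have union $\mathcal C$. On $\mathcal D_N$ the MPC law coincides with a map $\kappa:\mathcal C\to\mathcal U$ that does not depend on $N$. Moreover:*

1. *If $x(0)\in\mathcal D_N$, then (7) is recursively feasible, and the closed loop is admissible, stays in $\mathcal D_N$ and settles by $N+\nu$.*
2. *The origin is asymptotically stable.*
3. *The map $\kappa$ is locally Hölder continuous with exponent $1/2$ on $\operatorname{int}\mathcal C$. It is Lipschitz on each $\mathcal D_N$ if $\mathcal X$ and $\mathcal U$ are polyhedra, or if $\mathcal X=\mathbb R^n$ and $\gamma=0$.*
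4. *If $\sigma<\infty$, then $\mathcal C_T\subseteq\mathcal D_N$ whenever $T+d\le N$, and for every $x(0)\in\mathcal D_N$,*
$$x(k)=0\qquad\text{for all }k\ge T^*(x(0))+\nu+d. \tag{12}$$
*Under Assumption 1, $d=0$ for all sufficiently large $\theta$.*

**Proof.** Let $W(x)$ be the infimum of $J$ over admissible trajectories from $x$. The function $W$ is convex, and it is finite on $\mathcal C$. The first $N$ inputs of an admissible trajectory are feasible for (7), so $V_N\le W$.

Let $x\in\mathcal D_N$, and continue the solution of (7) by $v(t)=0$ for $t\ge N$. The resulting trajectory $y$ has $J(y)=V_N(x)$ and settles by $N+\nu$. Its entries with $t\ge N$ are free, so
$$\theta^t\phi(y_j(t))\le J(y)\le\phi(r)\theta^N.$$
Thus $\|y(t)\|_\infty\le r$ for $t\ge N$. The constraints hold before time $N$ by (7), and from time $N$ on by (3) and (8). So $y$ is admissible and attains $W(x)=V_N(x)$. It follows that
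$$\mathcal D_N=\{x:W(x)\le\phi(r)\theta^N\}\subseteq\mathcal C_{N+\nu}.$$
These sets therefore increase and have union $\mathcal C$.

Let $y$ and $y'$ be minimizers of $J$ from $x$ and $x'$ in $\mathcal C$. Their average is admissible from $(x+x')/2$, and the quadratic term of $\phi$ gives
$$\frac14\sum_j\sum_{t\ge\nu_j}\theta^t\big(y_j(t)-y_j'(t)\big)^2\le\frac{W(x)+W(x')}2-W\Big(\frac{x+x'}2\Big). \tag{13}$$
Taking $x'=x$ shows that the minimizer is unique. Call it $y^x$, and let $\kappa(x)$ be its first input. By the preceding paragraph, $\kappa$ is the MPC law on every $\mathcal D_N$.

1) The cost satisfies
$$J(y)=\sum_j\theta^{\nu_j}\phi(v_j(0))+\theta J\big(y(\cdot+1)\big).$$
Hence the shift of $y^x$ is the minimizer from $x^+=Ax+B\kappa(x)$, and $W(x^+)\le W(x)/\theta$. So $\mathcal D_N$ is invariant, and the closed-loop trajectory from $x$ is $y^x$.

2) If $\|Sx\|_\infty\le r$, then $v\equiv0$ is admissible and has zero cost. On this neighborhood $\kappa(x)=-K_{db}x$, and $\|Sx\|_\infty$ does not increase along the closed loop. This proves stability. Attractivity follows from 1).

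3) The finite convex function $W$ is locally Lipschitz on $\operatorname{int}\mathcal C$. The right side of (13) is therefore locally $O(\|x-x'\|)$. Since $\kappa(x)=G^{-1}v(0)-K_{db}x$, the Hölder bound follows.

For polyhedral constraints we use the argument of explicit MPC [16]. Problem (7) is a convex quadratic program, with slack variables if $\gamma>0$. Its optimality conditions show that the graph of $x\mapsto U^*$ is a finite union of polyhedra. This map is single-valued, so it is affine on each of finitely many closed polyhedra covering its convex domain. Restricting it to line segments shows that it is Lipschitz.

If $\mathcal X=\mathbb R^n$ and $\gamma=0$, then $J_N=\|U-Lx\|_H^2$ for some $L$ and some positive definite $H$. Thus $U^*$ is the $H$-projection of $Lx$ onto $\mathcal U^N$, which is Lipschitz in $x$.

4) Let $x\in\mathcal C_T$. By (11),
$$W(x)\le\sigma\theta^T\le\phi(r)\theta^{T+d}.$$
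This proves the inclusion. It also shows that all free entries of $y^x$ with $t\ge T+d$ have modulus at most $r$. The fixed entries with $t\ge T$ are zero, because they are shared with a trajectory that settles by $T$.

Now replace $v(t)$ by zero for all $t\ge T+d$. States and inputs before time $T+d$ are unchanged, and the later ones satisfy (8). The new trajectory is thus admissible. It has strictly smaller cost unless it equals $y^x$. Hence $y^x$ already has $v(t)=0$ for $t\ge T+d$, and it settles by $T+d+\nu$. Taking $T=T^*(x)$ gives (12). The last assertion follows from Lemma 1. ∎

**Remark 2.** If $\mathcal X$ is bounded, let $R=\max_{x\in\mathcal X}\|Cx\|_\infty\ge r$. Then $\sigma\le m\phi(R)/(\theta-1)$. Every $\theta>1$ gives a finite $d$, and $d=0$ as soon as $\theta\ge1+mR^2/r^2$.

**Remark 3.** Suppose the terminal set in [9] is admissible and invariant under $u=-K_{db}x$. Then every state in $\mathcal X$ that is feasible for that scheme lies in $\mathcal C_{2n}$. When $d=0$, Theorem 2 covers all these states with $N=2n$ and bounds their settling time by $T^*+n$.

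### 4.2. Sharpness of the bound

The next theorem shows that the term $\nu$ in (12) can be forced by continuity alone. It uses the known fact that the fibers of a non-polyhedral convex set may have no continuous selection. The examples make this obstruction persist when $\nu-1$ extra steps are allowed.

**Theorem 3.** *There are constrained plants satisfying Assumption 1 of each of the following types:*

1. *any prescribed index $\nu\ge1$, three inputs, $\mathcal X=\mathbb R^n$ and $\mathcal U$ compact;*
2. *any prescribed order $n=\nu\ge4$, one input, $\mathcal X$ compact and $\mathcal U$ a compact interval.*

*Each has a point $x^0\in\operatorname{int}\mathcal C$ with the following property. If the trajectories of a state feedback from all $x$ near $x^0$ are admissible and settle by $T^*(x)+\nu-1$, then the feedback is discontinuous at $x^0$.*

**Proof.** Define the continuous convex function
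$$h(p,s)=\max_{|\tau|\le1}\big(2\tau p-\tau|\tau|s-\tau^2/2\big).$$
It satisfies $0\le h(p,s)\le2|p|+|s|$. For $|e|\le1/2$ put $s_e=\frac12\operatorname{sgn}e$, with $s_0=0$.

Let $e\ne0$. At $(p,s)=(e,s_e)$ the maximized expression is $2\tau e-\tau^2$ for $\tau e\ge0$, and $2\tau e$ otherwise. Hence $h(e,s_e)=e^2$, which also holds for $e=0$. Choosing $\tau=e$ gives
$$h(e+p,s)\ge e^2-|p|+e^2\big(\tfrac12-s\operatorname{sgn}e\big).$$
Therefore, for $0<|e|\le1/2$,
$$h(e+p,s)\le e^2-|p|\quad\Longrightarrow\quad s\operatorname{sgn}e\ge\tfrac12. \tag{14}$$

We also need a test for interior points. Suppose an admissible trajectory from $x^0$ settles and has all its states in $\operatorname{int}\mathcal X$. The same inputs take nearby initial states admissibly into $\{\|Sx\|_\infty\le r\}$, so $x^0\in\operatorname{int}\mathcal C$.

1) Take the plant $y(t+\nu)=-y(t)+u(t)$ with $y\in\mathbb R^3$ and state $(y(t),\dots,y(t+\nu-1))$. Its state matrix is invertible and its index is $\nu$. Let
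$$\mathcal U=\{(p,q,s):\ |s|\le\tfrac12,\ \ h(p,s)-1\le q\le1-|p|\}.$$
This set is compact and convex, with the origin in its interior. Let $x^e$ be the state with $y(0)=(e,e^2-2,0)$ and all other blocks zero. Along any trajectory,
$$y(2\nu)=y(0)-u(0)+u(\nu).$$

Apply $u(0)=(e,e^2-1,s_e)$, $u(\nu)=(0,1,s_e)$, and zero at all other times. These inputs lie in $\mathcal U$ and give $y(t)=0$ for $t\ge\nu+1$. So $T^*(x^e)\le\nu+1$ and $x^0\in\operatorname{int}\mathcal C$.

Now let $e\ne0$, and take any admissible trajectory from $x^e$ that settles by $2\nu$. If $u(\nu)=(p,q,s)$, then $u(0)=(e+p,\,e^2-2+q,\,s)$. Both inputs lie in $\mathcal U$, so
$$h(e+p,s)\le e^2-1+q\le e^2-|p|.$$
By (14), the third component of $u(0)$ is at least $1/2$ for $e>0$ and at most $-1/2$ for $e<0$. Since $x^e\to x^0$ as $e\to0$, the feedback is discontinuous at $x^0$.

2) Take $y(t+n)=2y(t)+u(t)$ with state $(y(t),\dots,y(t+n-1))$ and $\mathcal U=[-2,2]$. Let $\mathcal X$ consist of the $\xi\in[-2,2]^n$ with
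$$h(\xi_{n-3},\xi_{n-1})\le11+12\xi_{n-2}+\xi_n. \tag{15}$$
This set is compact and convex, with the origin in its interior. Consider the trajectory with
$$\big(y(n-2),y(n-1),y(n),y(n+1)\big)=\big(e,\ -1+e^2/12,\ s_e,\ 1\big)$$
and all other entries zero. Call its initial state $x^e$.

Since $n\ge4$, we have $y(0)=y(1)=0$. The inputs are $u(0)=s_e$, $u(1)=1$ and $u(t)=-2y(t)$ for $t\ge2$, all in $\mathcal U$. At $t=2$ both sides of (15) equal $e^2$. At all other times $\xi_{n-2}\ge-1/2$ and $\|\xi\|_\infty\le1$, so the left side is at most $3$ and the right side is at least $4$. Hence $T^*(x^e)\le n+2$.

Let $e\ne0$, and take any admissible trajectory from $x^e$ that settles by $2n+1$. Then $2y(n+1)=-u(n+1)$, so $y(n+1)\le1$. Since $y(n)=u(0)$, (15) at $t=2$ gives
$$h(e,u(0))\le e^2-1+y(n+1)\le e^2.$$
By (14) with $p=0$, $u(0)\operatorname{sgn}e\ge1/2$. The feedback is again discontinuous at $x^0$.

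Finally, consider the trajectory from $x^0$ whose nonzero entries are $y(n-1)=-1$, $y(n+1)=1.1$ and $y(2n+1)=0.2$. Its nonzero inputs are $1.1$, $2$, $-2$ and $-0.4$. At $t=2$ the two sides of (15) are $0$ and $0.1$. At other times the left side is at most $3.3$ and the right side is at least $10$. All its states lie in $\operatorname{int}\mathcal X$, so $x^0\in\operatorname{int}\mathcal C$. ∎

### 4.3. Exact minimum time

With $\gamma>0$, the extra steps disappear in several cases. The statements below concern $\kappa$, so they apply to the MPC whenever $x(0)\in\mathcal D_N$. Part 2) is a version of the exact-penalty result of [8] for the strictly convex cost (5).

**Theorem 4.** *Let Assumption 1 hold, and fix $\gamma>0$.*

1. *Suppose $\sigma<\gamma r$, and put $\lambda=1-\sigma/(\gamma r)=1-O(1/\theta)$. For every $T$, the closed loop from any $x\in\lambda\mathcal C_T$ settles by $T$. That is, $\kappa$ is at least as fast as minimum-time control under the constraints $\lambda\mathcal X$, $\lambda\mathcal U$.*
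2. *Suppose $\mathcal X$ and $\mathcal U$ are polyhedra. For each $N$ there is $\theta_N$ such that, for $\theta\ge\theta_N$, the closed loop from every $x\in\mathcal C_N$ settles by $T^*(x)$.*
3. *Suppose $m=1$, $\mathcal X=\mathbb R^n$, and $A$ has real eigenvalues $0<\mu_1\le\dots\le\mu_n$. Put $\Pi(z)=\prod_j(1-z/\mu_j)^{-1}$, and take $\beta,\rho$ from Lemma 1. If*
$$\theta>\rho/\mu_1,\qquad \Pi(1/\theta)+\frac{2\beta}{\gamma}\big(\Pi(\rho/\theta)-1\big)<2, \tag{16}$$
*then the closed loop from every $x\in\mathcal C$ settles by $T^*(x)$. Condition (16) holds for all sufficiently large $\theta$.*

**Proof.** Parts 1) and 2) start in the same way. Let $x\in\mathcal C_T$ and $y=y^x$, and suppose that
$$\varepsilon=\max_{t\ge T}\|y(t)\|_\infty>0.$$
Obtain $\tilde y$ from $y$ by setting all entries with $t\ge T$ to zero. The fixed entries among these are already zero, so $\tilde y$ starts at $x$, and
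$$J(\tilde y)\le W(x)-\gamma\varepsilon\theta^T. \tag{17}$$
All entries of $\tilde y-y$ have modulus at most $\varepsilon$. By (8) and convexity, the states and inputs of $\tilde y$ lie in $(1+\varepsilon/r)(\mathcal X\times\mathcal U)$.

1) Since $x\in\lambda\mathcal C_T\subseteq\mathcal C_T$, some trajectory $\bar y$ from $x$ settles by $T$ with states and inputs in $\lambda(\mathcal X\times\mathcal U)$. Put
$$\alpha=\frac{\varepsilon}{\varepsilon+r(1-\lambda)}=\frac{\varepsilon}{\varepsilon+\sigma/\gamma}.$$
Then $(1-\alpha)(1+\varepsilon/r)+\alpha\lambda=1$, so $(1-\alpha)\tilde y+\alpha\bar y$ is admissible. By convexity, (11) and (17), its cost is at most
$$W(x)-\gamma\varepsilon\theta^T+\alpha\sigma\theta^T<W(x).$$
This contradicts the definition of $W$.

2) Let $T=T^*(x)\le N$, and write $\mathcal X\times\mathcal U=\{\xi:F\xi\le\mathbf 1\}$. The admissible trajectories from $x$ that settle by $T$ are the solutions of a consistent finite system of linear inequalities in the free entries with $t<T$. The matrix of this system does not depend on $x$ or $\theta$. The trajectory $\tilde y$ violates each inequality by at most $\varepsilon/r$.

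Hoffman's theorem [17] states that the distance to the solution set of a consistent system of linear inequalities is at most a constant times the largest violation, with a constant depending only on the matrix. So there is a solution $\hat y$ whose entries differ from those of $\tilde y$ by at most $H_N\varepsilon$, with one constant $H_N$ for all $T\le N$.

Convexity gives $\phi(s)-\phi(s')\le(2|s|+\gamma)|s-s'|$. Hence
$$J(\hat y)\le J(\tilde y)+H_N\,\varepsilon\,\theta^T m\sum_{i=1}^N\theta^{-i}(2b_i+\gamma).$$
Once $H_Nm\sum_{i=1}^N\theta^{-i}(2b_i+\gamma)<\gamma$, this and (17) give $J(\hat y)<W(x)$, a contradiction.

3) Let $y=y^x$ have inputs $u$, and let $\bar y$ be a minimum-time trajectory from $x$ with inputs $\bar u$. Suppose the last nonzero entry of $y$ is $y(L)$, with $L\ge T^*(x)$. Then $\bar y-y$ is nonzero at $L$ and is supported in $[n,L]$. We construct an admissible direction along which $J$ decreases.

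If a sequence $\delta$ is supported in $[n,L]$, its inputs $w$ vanish after time $L$, and (4) gives
$$\sum_{t=0}^Lw(t)z^{L-t}=\chi(z)\sum_{t=n}^L\delta(t)z^{L-t}. \tag{18}$$
Thus $D(z)=\sum_{t=0}^L(\bar u(t)-u(t))z^{L-t}$ is a multiple of $\chi$, and $D(0)=-a_0y(L)\ne0$.

Consider the multiples $c$ of $\chi$ with $c(0)=D(0)$ whose coefficients are each zero or of the same strict sign as the corresponding coefficient of $D$. Choose one with the fewest terms. It has at most $n+1$ terms. Indeed, $n+1$ nonconstant monomials would be linearly dependent modulo $\chi$. Subtracting a suitable multiple of that dependence would remove a term without reversing any sign.

Put $f=c/c(0)$. Since $\chi=a_0/\Pi$, the product $f\Pi$ is a polynomial:
$$f(z)\Pi(z)=\sum_{i=0}^{L-n}\eta_iz^i,\qquad\eta_0=1.$$
We use two classical facts [18]. Multiplying a nonzero real polynomial by $1-z/\mu$ with $\mu>0$ raises the number of sign changes of its coefficients by at least one. Also, its number of positive zeros, counted with multiplicity, is at most its number of sign changes (Descartes' rule).

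The polynomial $f$ has at most $n$ sign changes, so the first fact gives $\eta_i\ge0$ for all $i$. Its derivative is nonzero and has at most $n$ terms, hence at most $n-1$ positive zeros. By Rolle's theorem, $n-1$ of them lie in $[\mu_1,\mu_n]$. So $f$ decreases from $1$ to $0$ on $[0,\mu_1]$, and
$$\sum_{i\ge1}\eta_iz^i\le\Pi(z)-1,\qquad0\le z<\mu_1. \tag{19}$$

For $\alpha>0$, replace $y(L-i)$ by $y(L-i)-\alpha y(L)\eta_i$ for $0\le i\le L-n$. The initial state is unchanged. By (18), the changes in the inputs are the coefficients of $\alpha c$. For small $\alpha$, each new input therefore lies between $u(t)$ and $\bar u(t)$, and the new trajectory is admissible.

Since $y$ settles by $L+1$, we have $|y(L-i)|\le b_{i+1}\le\beta\rho^i$. The right derivative of $J$ at $\alpha=0$ is thus at most
$$\theta^L|y(L)|\Big(-\gamma+\sum_{i\ge1}\theta^{-i}\eta_i(\gamma+2\beta\rho^i)\Big).$$
By (19) at $z=1/\theta$ and $z=\rho/\theta$, together with (16), this is negative. That contradicts the optimality of $y$. ∎

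## 5. Numerical examples

All numbers in this section come from the formulas above. No simulation is used.

For a single-input plant with invertible $A$, write $a_0/\chi(z)=\sum_{l\ge0}\pi_lz^l$. Inverting (4) on trajectories that settle gives $y(t)=a_0^{-1}\sum_l\pi_lu(t+l)$. If $|u|\le u_{\max}$, then
$$b_i\le\frac{u_{\max}}{|a_0|}\sum_{l=0}^{i-1}|\pi_l|. \tag{20}$$

### 5.1. Exact minimum time for the plant of [9]

The third-order plant in [9] has eigenvalues $0.95$, $1.1$ and $1.2$, and the constraint $|u|\le6$. All $\pi_l$ are positive, so (20) gives
$$b_i\le\frac{6}{|\chi(1/2)|}\,2^{i-1}\le32\cdot2^{i-1}.$$
Take $\beta=32$, $\rho=2$, $\theta=10$ and $\gamma=100$. Then $\Pi(0.1)<1.35$ and $\Pi(0.2)<1.86$. Condition (16) holds because $1.35+0.64\cdot0.86<2$.

Since $\sum_l|a_l|=9.009$, (8) holds with $r=0.66$. Also $\sigma\le1024/6+3200/8<10\,\phi(r)$, so $d\le1$. With these fixed weights, the MPC reaches the origin in exactly $T^*(x)$ steps from every $x\in\mathcal C$, for any $N\ge\max\{3,T^*(x)+1\}$.

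### 5.2. Quadratic costs for the double integrator

Let $y(t+2)-2y(t+1)+y(t)=u(t)$, with $|u|\le1$ and state $x(t)=(y(t),y(t+1))$. Take $\gamma=0$ and $r=1/4$. By (20), $b_i\le i(i+1)/2$, so
$$\sigma\le\frac{\theta^2(\theta^2+4\theta+1)}{(\theta-1)^5}.$$
For $\theta=24$ this is below $1/16$, and $\kappa$ settles by $T^*+2$ from every state. For $\theta=2$ it equals $52$, and $\kappa$ settles by $T^*+12$.

No additive bound holds for minimizers of a time-invariant cost $\sum_{t\ge0}(x^\top Qx+R_uu^2)$ with $Q$ positive definite and $R_u\ge0$. To see this, let $T=40M$ with $M$ a positive integer, and put $g(t)=(T-t)(T-t+1)/2$. Start from $(g(0),g(1))$. The difference $y(t+1)-y(t)$ starts at $-T$ and changes by at most $1$ per step, and $T$ steps of $u=1$ reach the origin. So $T^*=T$.

On admissible trajectories from this state that settle by $60M$, the cost is $c_Q\sum_ty(t)^2+O(M^4)$, where $c_Q=[1\ 1]Q[1\ 1]^\top>0$. This remains true if a fixed number of initial stages is omitted.

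Suppose an admissible trajectory settles by $44M$. The sequence $g-y$ vanishes at $t=0,1$ and has second differences $1-u\ge0$. Hence $0\le g-y\le g(44M)\le8M^2$ up to time $44M$. Therefore
$$\sum_ty(t)^2\ge\sum_{t\le T}\big(g(t)^2-16M^2g(t)\big)=\Big(\frac{40^5}{20}-\frac{16\cdot40^3}{6}\Big)M^5+O(M^4),$$
and the coefficient of $M^5$ exceeds $4.94\cdot10^6$.

Now apply $u=-1$ for $M$ steps, $u=1$ for $50M$ steps and $u=-1$ for $9M$ steps. This reaches the origin at time $60M$. With $\tau=t/M$, the ratio $y(t)/M^2$ equals, up to $O(1/M)$,
$$800-40\tau-\frac{\tau^2}2,\qquad\frac{(\tau-42)^2}2-81,\qquad-\frac{(60-\tau)^2}2$$
on $[0,1]$, $[1,51]$ and $[51,60]$ respectively. The integral of the square of this function is below $4.86\cdot10^6$. So for large $M$, no minimizer of the time-invariant cost settles by $1.1\,T^*$.

## 6. Conclusion

Weighting the deviation from the linear dead-beat law geometrically gives a dead-beat MPC whose regions of attraction exhaust the null-controllable set. Under Assumption 1, a quadratic cost with a large enough fixed ratio settles within $\nu$ steps of the minimum time. No continuous feedback has a better worst-case additive guarantee. With an $\ell_1$ term, fixed weights attain the minimum time for single-input plants with positive real poles and only an input bound.

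The results assume an exact model and exact optimization. The weights span a factor of order $\theta^N$, so long horizons may be ill-conditioned. A smaller $\theta$ eases this at the price of the $d$ additional steps in (12).
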